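Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# The price of compressed-sensing hypotheses in the average performance of ℓ₀ approximation

**Abstract**

For data uniform in a ball of radius $\theta$ in $\mathbb R^N$, the probability of admitting a $K$-sparse approximation of accuracy $\tau$ in a dictionary of $M$ atoms is equivalent to $\overline C_K(\tau/\theta)^{N-K}$ as $\tau/\theta\to0$. Malgouyres and Nikolova, who proved this, asked how the hypotheses of compressed sensing affect $\overline C_K$. We answer for the Euclidean fidelity norm and $\ell_p$ balls, $1\le p<2$. Under a restricted isometry property of order $k\ge2K$ with fixed constant, we determine the best value of $\overline C_K^{1/K}$ up to a constant factor, provided that $N\ge Ck\log(eM/k)$ and $k\ge\log\log(eM/k)$. Under coherence $\mu$, this value is asymptotically $N/M+(\mu/r)^{1/p-1/2}$ times the unconstrained optimum, when $K\mu\to0$, $N\mu^2\to\infty$ and $(N\mu)^r\ll M\mu\ll(N\mu)^{r+1}$ for a fixed integer $r\ge1$.

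**Résumé**

**Le prix des hypothèses de l'acquisition comprimée pour la performance moyenne de l'approximation ℓ₀.** Pour une fidélité euclidienne et des données uniformes dans une boule $\ell_p$, $1\le p<2$, nous évaluons l'effet de l'isométrie restreinte et de l'incohérence sur la constante $\overline C_K$, dans les régimes indiqués ci-dessus.

## Version française abrégée

L'efficacité $E_K(A)$, définie en (2), compare un dictionnaire $A$ aux meilleurs dictionnaires de même taille. Sous les conditions (3), le Théorème 1 donne l'ordre de grandeur de son maximum sous isométrie restreinte. Dans le régime (5), le Théorème 2 en donne un équivalent sous une contrainte de cohérence. Le Théorème 3 traite une tolérance fixée, assez petite. Les dictionnaires qui atteignent les bornes sont construits à la Section 4.

## 1. The ℓ₀ approximation in a compressed-sensing dictionary

A dictionary is an $N\times M$ matrix $A$ of rank $N$ whose columns $a_j$, the atoms, have Euclidean norm $|a_j|=1$. For $d\in\mathbb R^N$, let $\operatorname{val}(\mathcal P_d)$ be the least number of nonzero entries of a vector $u$ with $\|Au-d\|\le\tau$. We write $A_J$ for the submatrix with columns in $J$ and $\mathcal A_J$ for its range. The list $\mathcal J(K)$ contains one index set for each $K$-dimensional subspace of this form.

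Let $d$ be uniform on the ball $B_{f_d}(\theta)$ of a norm $f_d$. Malgouyres and Nikolova [10,11] proved that $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)\sim\overline C_K(\tau/\theta)^{N-K}$ as $\tau/\theta\to0$, where

$$\overline C_K=\frac{\sum_{J\in\mathcal J(K)}C_J}{\mathbb L^N(B_{f_d}(1))},\qquad C_J=\mathbb L^{N-K}\big(P_{\mathcal A_J^\perp}B_{\|.\|}(1)\big)\,\mathbb L^K\big(\mathcal A_J\cap B_{f_d}(1)\big).\tag{1}$$

Here $\mathbb L^m$ is Lebesgue measure and $P$ denotes orthogonal projection.

The usual guarantees for greedy and $\ell_1$ algorithms [4,17] require one of the following quantities to be small:

$$\mu(A)=\max_{j\ne j'}|\langle a_j,a_{j'}\rangle|,\qquad \delta_k(A)=\max_{\#S\le k}\|A_S^TA_S-\mathrm{Id}\|_{\rm op}.$$

They are the coherence and the restricted isometry constant. Section 3(d) of [10] leaves open the effect of such hypotheses on $\overline C_K$, and asks for the gap with unrestricted dictionaries. We solve this problem for $\ell_p$ balls, which include the model of sparse data proposed there, $p=1$.

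Two lines of work are close. Meyer and Pajor [13] showed that coordinate subspaces give the largest sections of these balls. To our knowledge, theirs was the best upper bound available for (1), and it makes no use of $\mu$ or $\delta_k$. Nelson and Nguyễn [14] showed that sufficiently redundant incoherent or restricted isometry matrices have a column with many nonzero entries. This does not bound (1): a vector with full support can be close to a coordinate axis, and $K$ vectors with $K$ entries of equal modulus can span a coordinate subspace.

Our main step bounds the sum in (1) by a product of $K$ sums over single projected atoms. We estimate these by developing the pattern counting of [14].

## 2. Main results

Except in Section 3(c), $\|.\|$ is Euclidean, $f_d=\|.\|_p$ with $1\le p<2$, and $1\le K<N$. We set

$$\alpha=1/p-1/2\in(0,1/2].$$

Let $B_p$ be the unit ball of $\ell_p(\mathbb R^N)$, and let $V_m(p)=(2\Gamma(1+1/p))^m/\Gamma(1+m/p)$ be the volume of that of $\ell_p(\mathbb R^m)$. For a subspace $E$ of dimension $K$, put $\rho(E)=\mathbb L^K(E\cap B_p)/V_K(p)$. Since $\rho\le1$ [13],

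$$\sup_A\overline C_K(A)=\overline C_K^{\max}:=\binom MK\frac{V_{N-K}(2)V_K(p)}{V_N(p)}.$$

The supremum is approached by generic perturbations of $M$ vectors in general position in one coordinate $K$-plane. We define the *efficiency* of $A$ by

$$E_K(A)=\Big(\frac{\overline C_K(A)}{\overline C_K^{\max}}\Big)^{1/K}=\Big(\binom MK^{-1}\sum_{J\in\mathcal J(K)}\rho(\mathcal A_J)\Big)^{1/K}\le1.\tag{2}$$

We also use the effective dimension $D(A)=M^2/\|AA^T\|_F^2\in[1,N]$, where $\|.\|_F$ is the Frobenius norm. It equals $N$ for tight frames. Taking $D=1$ below imposes no condition on it.

**Theorem 1.** *For each $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Let $2\le k\le N\le M$ and $1\le D\le N/4$. Put $\lambda=\log(eM/k)$, $n=k\lambda$ and $\nu=\log(eN/n)$, and assume*

$$N\ge Cn,\qquad k\ge\log\lambda.\tag{3}$$

*For $1\le K\le k/2$, set*

$$\Phi_K=\frac NM+\Big(\frac\nu n+\frac K{\max\{n,D\}}\Big)^\alpha.\tag{4}$$

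*Every dictionary with $\delta_k(A)\le\delta$ and $D(A)\ge D$ satisfies $E_K(A)\le C\Phi_K$. One such dictionary satisfies $E_K(A)\ge\Phi_K/C$ simultaneously for all $K\le k/2$ and all $p\in[1,2)$.*

For coherence we also obtain the leading constant. We write $x\ll y$ for $x/y\to0$.

**Theorem 2.** *If $\mu(A)\le\mu$ and $K\mu\le1/2$, then $E_K(A)\le2N/M+10\mu^\alpha$. Moreover, fix $p$ and an integer $r\ge1$, and let the parameters vary so that*

$$K\mu\to0,\qquad N\mu^2\to\infty,\qquad (N\mu)^r\ll M\mu\ll(N\mu)^{r+1}.\tag{5}$$

*Then*

$$\sup_{\mu(A)\le\mu}E_K(A)=(1+o(1))\Big(\frac NM+\Big(\frac\mu r\Big)^\alpha\Big).$$

The lower bounds are proved in Section 4. The upper bounds take three steps. Unless stated otherwise, $c,C>0$ depend only on $\delta$ and may change from line to line.

**(i) Add the atoms one at a time.** Let $\dim E=K$ and $c_i=|P_Ee_i|^2$, so that $\sum_ic_i=K$. The unit vectors $v_i=P_Ee_i/\sqrt{c_i}$, for $c_i>0$, satisfy $\sum_ic_iv_iv_i^T=\mathrm{Id}_E$. In this situation, Ball's form of the Brascamp–Lieb inequality [1] states that, for integrable $f_i\ge0$,

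$$\int_E\prod_if_i(\langle x,v_i\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

Take $f_i(t)=\exp(-c_i^{p/2-1}|t|^p)$. The left side becomes

$$\int_Ee^{-\|x\|_p^p}\,dx=(2\Gamma(1+1/p))^K\rho(E).\tag{6}$$

Hence $\rho(E)\le R(E):=\prod_ic_i^{\alpha c_i}$. This use of the inequality is classical; see [1,2].

Under the hypotheses of either theorem, the Gram matrix of at most $K$ atoms is bounded below by $\kappa\,\mathrm{Id}$, with $\kappa=1-\delta$ or $\kappa=1/2$ respectively. Fix $I$ with $\#I<K$. From now on,

$$c_i=|P_{\mathcal A_I}e_i|^2,\qquad q_j=\frac{P_{\mathcal A_I^\perp}a_j}{|P_{\mathcal A_I^\perp}a_j|}=(q_{ij})_i\quad(j\notin I),$$

and sums over $j$ run over $j\notin I$. Note that $|P_{\mathcal A_I^\perp}a_j|^2\ge\kappa$. Adding $a_j$ changes $c_i$ into $c_i+q_{ij}^2\le1$. Therefore $R(\mathcal A_{I\cup\{j\}})=R(\mathcal A_I)\,w_j$, where

$$w_j=\prod_{i:\,q_{ij}\ne0}\psi(c_i,q_{ij}^2)^{\alpha q_{ij}^2},\qquad\psi(c,x)=(c+x)(1+x/c)^{c/x},\quad\psi(0,x)=x.$$

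If $\sum_jw_j\le W$ for every such $I$, induction gives $K!\sum_{\#J=K}R(\mathcal A_J)\le W^K$. Consequently

$$E_K(A)\le W/(M-K).\tag{7}$$

We shall use two estimates:

$$\psi(c,x)\le e(c+x),\qquad\psi(c,x)^\alpha\le x^\alpha+(ec)^\alpha.\tag{8}$$

To prove them, put $z=c/x$ and $g=(1+1/z)^z$. Then $\log g\le\min\{1,\sqrt z\}$, so $g\le e$ and $g\le1+2\sqrt z$. The first estimate follows. Also $\psi/x=g+zg\le(1+\sqrt{ez})^2$, which gives the second because $2\alpha\le1$.

Finally, let $y_j=(\sum_i\sqrt{c_i}\,q_{ij}^2)^2$. As positive semidefinite matrices,

$$\sum_jq_jq_j^T\preceq\kappa^{-1}P_{\mathcal A_I^\perp}AA^TP_{\mathcal A_I^\perp}.$$

Cauchy–Schwarz thus gives $\sum_j\sqrt{y_j}\le\kappa^{-1}\sqrt K\,\|AA^T\|_F$. By concavity of $t\mapsto t^{2\alpha}$,

$$\sum_jy_j^\alpha\le\kappa^{-1}M\,(K/D(A))^\alpha.\tag{9}$$

**(ii) Bound the weights under small coherence.** We may assume $M\ge2N$. Indeed, the first claim of Theorem 2 is trivial otherwise, and (5) implies $M\gg N$. From

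$$M^2/N\le\|AA^T\|_F^2\le M+M^2\mu^2$$

we get $\mu^2\ge1/M$, and then $1/D(A)\le2\mu^2$. Apply the weighted arithmetic–geometric mean inequality to $w_j$. Using (8), the bound $\sum_ic_i^\alpha q_{ij}^2\le y_j^\alpha$ and (9), we obtain

$$\sum_jw_j\le\sum_{i,j}|q_{ij}|^{2+2\alpha}+2\sqrt e\,M\mu^\alpha(2K\mu)^\alpha.\tag{10}$$

Projecting along one atom and normalizing turns a coherence bound $\mu$ into $(\mu+\mu^2)/(1-\mu^2)=\mu/(1-\mu)$, as in [8]. By iteration, the $q_j$ have coherence at most $\mu'=\mu/(1-(K-1)\mu)\le\min\{2\mu,1/2\}$. For a unit vector $v$ and any set $S$, Gershgorin's theorem gives $\sum_{j\in S}\langle q_j,v\rangle^2\le1+\mu'\#S$. Thus

$$\sum_j\big(\langle q_j,v\rangle^2-\mu'\big)_+\le1.\tag{11}$$

On $[0,1]$ we have $x^{1+\alpha}\le\mu'^\alpha x+(x-\mu')_+$. This is clear below $\mu'$ and follows from convexity on $[\mu',1]$. Applying (11) to each $v=e_i$ yields

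$$\sum_{i,j}|q_{ij}|^{2+2\alpha}\le N+M\mu'^\alpha.$$

With (7) and (10), this proves the first claim of Theorem 2. It also proves the upper bound for $r=1$, since (5) gives $\mu'\sim\mu$ and $K\ll M$.

Let now $r\ge2$, so that $N/M\ll1/(N\mu)\ll\mu$. Fix $\eta\in(0,1)$ and divide the entries in the first sum on the right of (10) into three classes.

- Those with $q_{ij}^2>2\mu'$ contribute at most $2N=o(M\mu^\alpha)$, by (11).
- Those with $q_{ij}^2<(1+\eta)\mu'/r$ contribute at most $M((1+\eta)\mu'/r)^\alpha$.
- The others contribute at most $(2\mu')^{1+\alpha}\sum_jt_j$, where $t_j$ is their number in $q_j$.

Any $r$ entries of $q_j$ in the third class define, through their positions and signs, a unit vector $v$ with $r$ nonzero entries $\pm r^{-1/2}$ and $\langle q_j,v\rangle^2\ge(1+\eta)\mu'$. By (11), each $v$ arises from at most $1/(\eta\mu')$ indices $j$. Hence

$$\sum_j(t_j-r)_+^r\le r!\sum_j\binom{t_j}r\le\frac{(2N)^r}{\eta\mu'}.$$

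By Hölder's inequality and (5),

$$M^{-1}\sum_jt_j\le r+2N(\eta\mu'M)^{-1/r}=o(1/\mu).$$

The third class therefore contributes $o(M\mu^\alpha)$. All these estimates are uniform in $A$ and $I$. We conclude by (7) and (10), letting $\eta\to0$.

**(iii) Bound the weights under restricted isometry.** Put $\Lambda=(1+\delta)/(1-\delta)$ and $\beta=\Lambda/k$. For a unit vector $v$ and $\#S\le k$,

$$\sum_{j\in S}\langle q_j,v\rangle^2\le(1-\delta)^{-1}|A_S^TP_{\mathcal A_I^\perp}v|^2\le\Lambda.$$

So fewer than $k$ indices satisfy $\langle q_j,v\rangle^2>\beta$, and these terms sum to at most $\Lambda$.

Call $q_{ij}$ *light* if $q_{ij}^2\le\beta$. The *light mass* of $q_j$ on a set $T$ is the sum of the squares of its light entries with $i\in T$. Let $b_j$ be the sum of the squares of all entries of $q_j$ that are not light. Taking $v=e_i$ shows that $\sum_jb_j\le\Lambda N$.

**Lemma 1.** *Let $\Omega\subset\{1,\dots,N\}$, let $t$ be an integer with $0\le t\le\#\Omega$, and let $\gamma\ge8\beta$. Consider the indices $j$ for which $q_j$ has light mass at least $\gamma$ on some $T\subset\Omega$ with $\#T\le t$. There are none if $\gamma>\beta t$. Otherwise there are at most $2k(9\#\Omega/t)^{9\beta t/\gamma}$.*

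*Proof.* The first claim is clear. Assume $\gamma\le\beta t$ and put $m=\lceil8\beta t/\gamma\rceil$. Then $m\le t$ and $m\le9\beta t/\gamma$.

Given such a $j$, enlarge $T$ to size $t$. The light mass $X$ on a uniform $m$-subset of $T$ has $\mathbb EX\ge8\beta$. Its variance is at most $\beta\,\mathbb EX$, because the inclusion indicators are negatively correlated. By Chebyshev's inequality, $X>4\beta$ for at least half of these subsets.

For each $m$-subset $U$ of $\Omega$, fix a $1$-net of the unit sphere of $\mathbb R^U$ with at most $3^m$ points. Every unit vector of $\mathbb R^U$ has inner product at least $1/2$ with some point of the net. If $q_j$ has light mass above $4\beta$ on $U$, some net point $v$ thus has $\langle q_j,v\rangle^2>\beta$. Each $v$ serves fewer than $k$ indices. The number of indices is therefore at most

$$2k\,3^m\binom{\#\Omega}m\Big/\binom tm\le2k\,(3e\,\#\Omega/t)^m.\qquad\square$$

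Choose $B\ge\Lambda$ with $9\Lambda(3+\log9B)/B\le1/4$. Put $x_*=B\nu/n$, $y_*=BK/n$ and $\gamma_h=8\beta+2^{-h}$. Call $j$ *exceptional* if, for some integer $h\ge0$, $q_j$ has light mass at least $\gamma_h$ on one of the sets

$$T_{h,j}=\{i:q_{ij}^2\ge4^hx_*\},\qquad T'_h=\{i:c_i\ge4^hy_*\}.$$

For the first set, apply Lemma 1 with $\Omega=\{1,\dots,N\}$ and $t=\lfloor n/(B\nu4^h)\rfloor$. For the second, take $\Omega=T'_h$ and $t=\#T'_h$. In both cases $t\le n/(B4^h)$. So $\gamma_h\le\beta t$ forces $2^h\le\lambda$, which leaves at most $\lambda$ values of $h$.

Since $t\log(9N/t)$ increases on $(0,N]$ and $\nu\ge1$, in both cases

$$t\log\frac{9\#\Omega}t\le\frac n{B4^h}(2+\log9B+2h).$$

Multiplying by $9\beta/\gamma_h\le9\beta2^h$ gives at most $\lambda/4$. The number of exceptional indices is thus at most

$$4k\lambda e^{\lambda/4}=4eM\lambda e^{-3\lambda/4}\le CM/\lambda.\tag{12}$$

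For $x,y>0$, define the following sums over the light entries of $q_j$:

$$F_j(x)=\sum_iq_{ij}^2\log_+(q_{ij}^2/x),\qquad G_j(y)=\sum_iq_{ij}^2\log_+(c_i/y).$$

On light entries we use $c_i+q_{ij}^2\le(x+y)\max\{1,q_{ij}^2/x\}\max\{1,c_i/y\}$. On the others we use $c_i+q_{ij}^2\le1$. By (8) and the inequality $z^{1-b}\le b+z$ for $0\le b\le1$,

$$w_j\le e^{\alpha(1+F_j(x)+G_j(y))}\,(b_j+x^\alpha+y^\alpha).\tag{13}$$

For every $j$ we have $F_j(\beta)=0$. We also have $G_j(K\beta)\le1$, because $\log_+u\le u$, and $G_j(y)\le1$ for all $y>y_j$, because $\log_+u\le\sqrt u$.

Suppose that $j$ is not exceptional. The ratios $q_{ij}^2/x_*$ and $c_i/y_*$ are at most $n$, and $\log_+u\le\log4\cdot\#\{h\ge0:u\ge4^h\}$. Therefore

$$\max\{F_j(x_*),G_j(y_*)\}\le\log4\sum_{4^h\le n}\gamma_h\le C\Big(1+\frac{\log n}k\Big)\le C,$$

where (3) gives $\log n=\log k+\log\lambda\le2k$.

In (13), take $(x,y)=(\beta,K\beta)$ if $j$ is exceptional and $(x,y)=(x_*,y_*)$ otherwise. By (12) and $\beta^\alpha/\lambda\le(\Lambda/n)^\alpha$,

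$$\sum_jw_j\le C\big(N+M(\nu/n)^\alpha+M(K/n)^\alpha\big).$$

Alternatively, keep these values of $x$ and let $y\downarrow y_j$. By (9), the same bound holds with $K/D$ in place of $K/n$. Hence $\sum_jw_j\le CM\Phi_K$, and (7) proves the upper bound of Theorem 1. $\square$

The next statement connects $\overline C_K$ to the probability at a fixed tolerance.

**Theorem 3.** *Let $0<\delta<1$, $2K\le N$ and $K\log(eM/K)\le N$. Let $\mathcal G$ be a family of $K$-element index sets such that, for all $J,J'\in\mathcal G$, the Gram matrix of $A_{J\cup J'}$ has spectrum in $[1-\delta,1+\delta]$. There is $c=c(\delta)>0$ such that, for $0<\tau\le c\,\theta N^{-\alpha}$,*

$$c^K\sum_{J\in\mathcal G}\frac{C_J}{V_N(p)}\le\frac{\mathbb P(\operatorname{val}(\mathcal P_d)\le K)}{(\tau/\theta)^{N-K}}\le\overline C_K.$$

*The upper bound holds for every $A$ and $\tau$. If $\delta_{2K}(A)\le\delta$, the left side can be taken to be $c^K\overline C_K$.*

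*Proof.* Take $\theta=1$. The event is the union of the $\tau$-neighbourhoods of the $\mathcal A_J$, $J\in\mathcal J(K)$. By Brunn's theorem, the largest section of $B_p$ parallel to $\mathcal A_J$ is the central one. This gives the upper bound.

For the lower bound, recall that $\|x\|_p\le N^\alpha|x|$ and put $\eta=N^{-\alpha}/(8\sqrt K)$. For $J\in\mathcal G$, with $\operatorname{sign}0=1$, let

$$X_J=\{A_J(u+\eta\operatorname{sign}u):\|A_Ju\|_p\le1/4\}.$$

This set lies in $B_p/2$ and has measure $4^{-K}\mathbb L^K(\mathcal A_J\cap B_p)$. All coefficients of its points have modulus at least $\eta$.

Put $L=\log(eM/K)$ and $m_0=K/L$. To each $J'\in\mathcal G$ with $m=\#(J'\setminus J)\ge m_0$, associate the $m$-dimensional space $F=\mathcal A_{J\cup J'}\cap\mathcal A_J^\perp$. For given $m$ there are at most $\binom Mm\le e^{2Lm}$ such spaces. Let $Z_J$ consist of the $z\in\mathcal A_J^\perp$ with $|z|\le\tau$ and $|P_Fz|^2<(1-\delta)m\eta^2/4$ for all these $F$.

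For $z$ uniform in the $\tau$-ball of $\mathcal A_J^\perp$, the moments of $(N-K)|P_Fz|^2/\tau^2$ are at most those of a $\chi^2_m$ variable. This follows by writing a Gaussian vector in polar coordinates. Since $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$,

$$\mathbb P(z\notin Z_J)\le\sum_{m\ge1}\Big(\sqrt2\,e^{2L}\exp\Big(-\frac{(1-\delta)\eta^2(N-K)}{16\tau^2}\Big)\Big)^m.$$

As $\eta^2(N-K)/\tau^2\ge L/(128c^2)$, this is at most $1/2$ for small $c\le1/2$. So $X_J+Z_J$ is a subset of $B_p$, contained in the event, of measure at least $\frac124^{-K}C_J\tau^{N-K}$.

Let $d=x+z\in X_J+Z_J$, and let $J'$, $m$, $F$ be as above. Then $\operatorname{dist}(x,\mathcal A_{J'})\ge\eta\sqrt{(1-\delta)m}>2|P_Fz|$, whence

$$\operatorname{dist}(d,\mathcal A_{J'})^2=|z-P_Fz|^2+\operatorname{dist}(x+P_Fz,\mathcal A_{J'})^2>|z|^2=\operatorname{dist}(d,\mathcal A_J)^2.$$

By symmetry, $X_J+Z_J$ and $X_{J'}+Z_{J'}$ can meet only if $\#(J'\setminus J)<m_0$. Each point therefore belongs to at most $2^K(eM/m_0)^{m_0}\le(2e^2)^K$ of these sets. Summing their measures finishes the proof. $\square$

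## 3. What the bounds mean

(a) *A plateau in redundancy.* Without restrictions, passing from the canonical basis to $M$ atoms can multiply $\overline C_K^{1/K}$ by $(\binom MK/\binom NK)^{1/K}$, which lies between $M/N$ and $eM/N$. Under coherence $\mu\le1/(2K)$, Theorem 2 bounds the gain by $e(2+10\mu^\alpha M/N)$. For $\ell_1$ data, a redundancy as large as $\mu^{-1/2}$ thus brings only a bounded gain. In the regime (5), the term $(\mu/r)^\alpha$ decreases by steps as $M$ crosses the scales $(N\mu)^r/\mu$.

(b) *Approximation versus compressed sensing.* Every $K$-dimensional subspace has $\rho^{1/K}\ge e^{-1}(K/N)^\alpha$; see (15). Suppose that (3) holds with $N$ comparable to $k\log(eM/k)$, the optimal order for sensing. Theorem 1 then gives $E_K\lesssim N/M+(K/N)^\alpha$. Apart from the term $N/M$, such a dictionary has, up to constants, the lowest efficiency possible for atoms in general position.

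(c) *The role of the fidelity norm.* The loss becomes bounded when $f_d=\|.\|_1$ and $\|.\|=\|.\|_\infty$. The projections of a unit cube onto two orthogonally complementary subspaces have equal volumes [12]. Hence, for $E=\mathcal A_J$,

$$C_J=2^{N-2K}\,\mathbb L^K(P_EB_\infty)\,\mathbb L^K(E\cap B_1).$$

These two bodies are polar in $E$, and the first is a zonoid. The product of their volumes is at least $4^K/K!$ by Reisner's theorem [16], and at most $V_K(2)^2\le(2\pi)^K/K!$ by the Blaschke–Santaló inequality. So the values of $\overline C_K^{1/K}$ for two dictionaries with the same $\#\mathcal J(K)$ differ by a factor of at most $\pi/2$.

(d) *The tolerance.* A typical datum has Euclidean norm of order $\theta N^{-\alpha}$. Theorem 3 therefore reaches a relative error that is small but independent of the dimension, at the cost of a factor $c^K$.

(e) *Limitations.* We have not optimized the dependence on $\delta$. Theorem 2 gives no exact constant at the transitions between steps. The condition $k\ge\log\lambda$ excludes only dictionaries of size doubly exponential in $k$, and we do not know whether it is needed.

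## 4. Two families of extremal dictionaries

**Lemma 2.** *If $\delta_{K+1}(A)\le\delta<1$, then*

$$E_K(A)\ge\frac{\sqrt{1-\delta}}M\Big(\sum_{j=1}^M\|a_j\|_p^{-1}-K\Big).\tag{14}$$

*Proof.* Distinct $K$-sets span distinct subspaces. For independent uniform signs $\varepsilon_j$,

$$\mathbb E\Big\|\sum_{j\in J}\varepsilon_ju_ja_j\Big\|_p^p\le\sum_i\Big(\sum_{j\in J}u_j^2a_{ij}^2\Big)^{p/2}\le\sum_{j\in J}|u_j|^p\|a_j\|_p^p.$$

In (6), substitute $x=A_Ju$, average over the signs of $u$ and apply Jensen's inequality. This gives $\rho(\mathcal A_J)\ge(1-\delta)^{K/2}\prod_{j\in J}z_j$, with $z_j=\|a_j\|_p^{-1}\le1$. The sum of these products over ordered $K$-tuples of distinct indices is at least $(\sum_jz_j-K)_+^K$. Since $K!\binom MK\le M^K$, (14) follows. $\square$

### 4.1. Case of small coherence

We combine DeVore's polynomial supports [6] with Hadamard signs, used as in [3,7]. Assume (5) and fix $\eta\in(0,1)$. Let $H$ be the largest power of two not exceeding $\eta r/\mu$. Let $s$ be the least multiple of $H$ strictly above $r/\mu$, so that $s\le(1+\eta)r/\mu$. Choose a prime $Q\in[\eta N/(2s),\eta N/s]$. Eventually $Q\ge s$, because $N\mu^2\to\infty$.

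Index $sQ$ of the coordinates by $\{1,\dots,s\}\times\mathbb F_Q$. Repeating each row of a Hadamard matrix of order $H$ gives $H$ orthogonal vectors $\sigma\in\{\pm1\}^s$. For each $\sigma$ and each polynomial $f$ over $\mathbb F_Q$ of degree at most $r$, form the vector with entries $\sigma_x/\sqrt s$ at the positions $(x,f(x))$ and zero elsewhere.

Two such vectors are orthogonal if they have the same $f$. Otherwise their inner product has modulus at most $r/s<\mu$. Their number is $HQ^{r+1}\ge c(\eta,r)(N\mu)^{r+1}/\mu$, which eventually exceeds $M$.

Take the $N-sQ\ge(1-\eta)N$ canonical vectors of the remaining coordinates, and complete them with vectors of this family to $M$ atoms. An arbitrarily small perturbation gives rank $N$ and keeps the coherence below $\mu$. Since $\delta_{K+1}\le K\mu$, Lemma 2 yields

$$\sup_{\mu(A)\le\mu}E_K(A)\ge\sqrt{1-K\mu}\;\frac{(1-\eta)N-K+(M-N)s^{-\alpha}}M.$$

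As $K\ll N\ll M$ and $\eta$ is arbitrary, Theorem 2 is proved. $\square$

### 4.2. Case of restricted isometry

Put $\varepsilon=\delta/16$ and $B=384/\varepsilon^2$, and assume $N\ge(4B)^2n$. Set

$$s=\lceil Bn/\nu\rceil,\qquad b=\lfloor N/s\rfloor,\qquad D'=\lceil\max\{4D,Bn\}\rceil\le N.$$

Since $\nu\le\lambda\le n$, we have $s\le2Bn/\nu\le N$. It follows that $sb\ge N/2$ and $\log(eb)\ge\nu-\log4B\ge\nu/2$.

The dictionary has one part for each term of (4):

- the $N$ canonical vectors;
- $\lfloor(M-N)/2\rfloor$ *sparse* atoms, with one entry $\pm s^{-1/2}$ in each of $s$ fixed disjoint blocks of $b$ coordinates;
- $\lceil(M-N)/2\rceil$ *dense* atoms, with entries $\pm D'^{-1/2}$ in the first $D'$ coordinates.

All signs and positions are uniform and independent, and the other entries vanish. The sparse atoms are those of Kane and Nelson [9], with the trade-off between $s$ and $N$ found in [5]. We verify restricted isometry for the union by the decoupling method for independent columns [18]; see also [15].

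*Tails.* Put $l=\log(eb)$. For $x\ge0$,

$$1+(\cosh x-1)/b\le e^{2x^2/l}.$$

For $x\ge l/2$, bound the left side by $e^x$. For $x\le l/2$, use $(\cosh x-1)/b\le x^2e^{1-l/2}/2\le x^2/l$. Moreover $\sum_i(\cosh z_i-1)\le\cosh|z|-1$ for every vector $z$. Applying these inequalities in each block, and using $sl\ge Bn/2$, we find that a sparse atom satisfies

$$\mathbb Ee^{\langle v,a_j\rangle}\le e^{4|v|^2/(Bn)}\qquad(v\in\mathbb R^N).$$

A dense atom satisfies the same bound, since $D'\ge Bn$.

*Restricted isometry.* Let $T,T'$ be disjoint, with $\#T+\#T'\le k$ and with $T$ indexing random atoms only. Conditionally on $A_{T'}$, for unit vectors $u,u'$,

$$\mathbb P\big(\langle A_Tu,A_{T'}u'\rangle>\tfrac\varepsilon2\|A_{T'}\|_{\rm op}\big)\le e^{-\varepsilon^2Bn/64}=e^{-6n}.$$

There are at most $2^ke^n$ pairs $(T,T')$. For each, $1/4$-nets of the two spheres give at most $9^k$ pairs $(u,u')$ and determine the operator norm within a factor $2$. Hence, with probability at least $1-e^{-2n}>3/4$, all these pairs satisfy $\|A_T^TA_{T'}\|_{\rm op}\le\varepsilon\|A_{T'}\|_{\rm op}$.

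Now let $S=T\cup T'$ be any partition with $\#S\le k$. Separate the random atoms of $T$ from its canonical atoms, which are orthogonal to those of $T'$. This gives $\|A_T^TA_{T'}\|_{\rm op}\le2\varepsilon\sqrt{1+\delta_k(A)}$. The matrix $A_S^TA_S-\mathrm{Id}$ is four times the average of these blocks, padded with zeros, over all ordered partitions. Thus $\delta_k(A)\le\frac\delta2(1+\delta_k(A))$, and $\delta_k(A)\le\delta$.

*Effective dimension.* Each random atom has covariance at most $\mathrm{Id}/(2D)$. So

$$\mathbb E\|AA^T\|_F^2\le M+M^2/(2D)\le3M^2/(4D).$$

By Markov's inequality, $D(A)\ge D$ with probability at least $1/4$. Fix a realization having both properties.

*Efficiency.* Lemma 2 gives $E_K\ge cN/M$. This suffices if $M\le4N$, since $\Phi_K\le3$. Otherwise each random part has at least $M/4$ atoms, and Lemma 2 also gives $E_K\ge cs^{-\alpha}\ge c(\nu/n)^\alpha$.

For the last term, note that $V_K(2)\ge(2/\sqrt K)^K$ and $V_K(p)\le(2e)^KK^{-K/p}$. Every $K$-dimensional $E\subset\mathbb R^{D'}$ therefore satisfies

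$$\rho(E)\ge D'^{-\alpha K}\,V_K(2)/V_K(p)\ge e^{-K}(K/D')^{\alpha K}.\tag{15}$$

A proportion at least $(4e)^{-K}$ of all $K$-sets consists of dense atoms. Hence $E_K\ge c(K/\max\{n,D\})^\alpha$. The dictionary depends on neither $K$ nor $p$, and Theorem 1 is proved. $\square$

### 4.3. Comparison at a fixed tolerance

The gap persists for the probabilities themselves.

**Corollary.** *Assume the hypotheses of Theorem 1 with $D=1$, and let $2N\le M\le K\binom{\lfloor N/K\rfloor}s$ for an integer $s\ge2$. There are $c,C>0$, depending only on $\delta$ and $s$, such that for $0<\tau\le c\,\theta N^{-\alpha}$,*

$$(c\,\Phi_K)^K\le\frac{\sup_{\delta_k(A)\le\delta}\mathbb P(\operatorname{val}(\mathcal P_d)\le K)}{\sup_A\mathbb P(\operatorname{val}(\mathcal P_d)\le K)}\le(C\,\Phi_K)^K.$$

*Proof.* We have $K\log(eM/K)\le n\le N$. By Theorems 1 and 3, it remains to find a dictionary whose probability is at least $c^K\overline C_K^{\max}(\tau/\theta)^{N-K}$.

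Choose $K$ disjoint blocks of $\lfloor N/K\rfloor$ coordinates. In each block, take the normalized indicators of $\lfloor(M-N)/K\rfloor$ distinct $s$-subsets. Add the canonical basis and complete arbitrarily to $M$ atoms.

Let $\mathcal G$ consist of the choices of one indicator per block. The Gram matrix of $A_{J\cup J'}$ is block diagonal, with blocks of order at most two and off-diagonal entries in $[0,1-1/s]$. So Theorem 3 applies with $1-1/s$ in place of $\delta$. Finally, $\rho(\mathcal A_J)=s^{-\alpha K}$ for $J\in\mathcal G$, and $\#\mathcal G\ge(M/(4K))^K\ge(4e)^{-K}\binom MK$. $\square$
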